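# A Short Derivation of the Rate-Distortion-Perception Function of Bernoulli Vector Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the rate-distortion-perception (RDP) function of finitely many independent Bernoulli variables, with Hamming distortion and with perception measured by the sum of the total variation distances between corresponding marginals. Vippathalla, Badiu and Coon described this function on three regions of the distortion-perception plane. We give a short proof of their theorem from Gibbs' inequality and a supporting plane. It involves no differentiation and does not use the scalar RDP formula. The printed statement needs two corrections, which we make and justify by examples: one threshold is misprinted, and the allocation in the third region omits the components of zero rate. The proof also solves their stationarity equations explicitly in terms of the two multipliers. We close with an interpretation for Erdős–Rényi graphs.

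## I. Introduction

The rate-distortion-perception (RDP) framework of Blau and Michaeli [1] asks that a reconstruction be close to the source both in value and in distribution. For a source $X$ on a finite alphabet, a distortion function $\Delta$ and a discrepancy $\phi$ between distributions, the RDP function is

$$
R(D,P)=\min_{P_{\hat X|X}}\left\{I(X;\hat X):\ \mathbb E[\Delta(X,\hat X)]\le D,\ \phi(P_X,P_{\hat X})\le P\right\}. \tag{1}
$$

Its operational meaning is established in [2], [3], and [4] is a recent survey.

Exact solutions include those for a single Bernoulli variable [1] and for Gaussian vectors [5]. Vippathalla, Badiu and Coon [6] treated Bernoulli vectors, and theirs is the only earlier proof for this source that we know. It starts from the piecewise scalar formula of [1] and excludes zero distortion levels by a perturbation argument. It then computes subdifferentials on four regions per component, determines their signs, and works out which regions can occur together.

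In this work, we replace these steps by one identity for the backward channel $P_{X|\hat X}$. The identity is the classical dual bound of rate-distortion theory (Gallager [7, Sec. 9.4], Berger [8, Sec. 2.5]), applied to a Hamming distortion that weights the two kinds of error unequally. Parametrizing (1) by two multipliers is also standard [5], [6], [9]. What shortens the proof is the observation that the stationarity equations of [6] reduce to linear equations for the backward channel, in which the source parameter does not appear. We prove all three parts of [6, Theorem 2], for all source parameters and all $D,P\ge0$, with the two necessary corrections explained in Section II-B.

## II. RDP Function of a Bernoulli Vector Source

Let $\mathbf X=(X_1,\dots,X_n)$ have independent components $X_i\sim\mathrm{Bern}(q_i)$. Complementing a component together with its reconstruction does not change the problem, so we take $0\le q_i\le 1/2$. The *levels* of a binary reconstruction $\hat X_i$ are

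$$
d_i=\mathbb P(X_i\ne\hat X_i),\qquad p_i=\big|\mathbb E[X_i-\hat X_i]\big|,
$$

and the constraints in (1) are $\sum_i d_i\le D$ and $\sum_i p_i\le P$. The minimum is attained, by compactness. We write $R(d,p,q)$ for the RDP function of one $\mathrm{Bern}(q)$ variable, and use only its definition. Logarithms are natural, and $h_2(u)$ and $h_3(u,v)$ are the entropies of $(u,1-u)$ and $(u,v,1-u-v)$.

### A. Main Results

We begin with the usual reduction to components, which is Theorem 1 of [6].

**Theorem 1.** *For all $D,P\ge 0$,*

$$
R(D,P)=\min\Big\{\sum_iR(d_i,p_i,q_i):\ d_i,p_i\ge0,\ \sum_id_i\le D,\ \sum_ip_i\le P\Big\}. \tag{2}
$$

*Proof.* We have $H(\mathbf X)=\sum_iH(X_i)$ and $H(\mathbf X|\hat{\mathbf X})\le\sum_iH(X_i|\hat X_i)$, with equality when the pairs $(X_i,\hat X_i)$ are independent. The constraints depend only on the laws of these pairs. Call a choice of the $n$ pair laws a *family*. Then $R(D,P)$ is the least value of $\sum_iI(X_i;\hat X_i)$ over feasible families, which is (2). ∎

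We next define the three regions. For $0\le D<\sum_iq_i$, let $\delta\in[0,1/2)$ be the unique solution of $\sum_i\min\{\delta,q_i\}=D$, and put

$$
T(D)=\sum_i\frac{d_i(1-2q_i)}{1-2d_i},\qquad d_i=\min\{\delta,q_i\}. \tag{3}
$$

For $D\ge\sum_iq_i$, let $S(D)$ be the minimum of $\sum_ip_i$ subject to $\sum_id_i=D$ and

$$
p_i\ge0,\qquad d_i\ge q_i,\qquad d_i\ge 2q_i(1-q_i)-(1-2q_i)p_i \tag{4}
$$

for all $i$. The quadrant $\mathbb R_+^2$ splits into

$$
\mathcal A=\Big\{D<\sum_iq_i,\ P\ge T(D)\Big\},\quad
\mathcal B=\Big\{D\ge\sum_iq_i,\ P\ge S(D)\Big\},\quad
\mathcal C=\mathbb R_+^2\setminus(\mathcal A\cup\mathcal B).
$$

To describe the allocation, for $\alpha>0$ and $\gamma\ge0$ set

$$
a_\gamma=\frac{[e^{\alpha-\gamma}-1]^+}{e^{2\alpha}-1},\qquad
b_\gamma=\frac{e^{\alpha+\gamma}-1}{e^{2\alpha}-1},\qquad
\theta_\gamma=\frac{a_\gamma}{a_\gamma+b_\gamma}.
$$

Then $\theta_\gamma$ is continuous in $\gamma$, $\theta_0=1/2$, and $a_\gamma=\theta_\gamma=0$ for $\gamma\ge\alpha$. For $\gamma<\alpha$, the pair $(a_\gamma,b_\gamma)$ is positive and is the unique solution of

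$$
1-b_\gamma=e^{\alpha+\gamma}a_\gamma,\qquad 1-a_\gamma=e^{\alpha-\gamma}b_\gamma. \tag{5}
$$

In that case $a_\gamma+b_\gamma<1$, and hence $a_\gamma<\theta_\gamma$. Given $\beta\ge0$, write $a,b,\theta$ for $a_\beta,b_\beta,\theta_\beta$, and define

$$
\Phi_{\alpha,\beta}(q)=
\begin{cases}
(q,q)&\text{if } q\le a,\\
(d',p')&\text{if } a<q\le\theta,\\
(d'',0)&\text{if } q>\theta,
\end{cases} \tag{6}
$$

where

$$
d'=\frac{a(1-2b)+(b-a)q}{1-a-b},\qquad p'=\frac{a-(a+b)q}{1-a-b}, \tag{7}
$$

$$
d''=\frac{\sqrt{1+4q(1-q)(e^{2\alpha}-1)}-1}{e^{2\alpha}-1}. \tag{8}
$$

The following is Theorem 2 of [6] in corrected form.

**Theorem 2.** *Let $0\le q_i\le1/2$ for all $i$, and let $D,P\ge0$. Problem (2) has an optimizer with $\sum_id_i^*=D$ and $\sum_ip_i^*=P$, described as follows.*

1) *If $(D,P)\in\mathcal A$, take $d_i^*=\min\{\delta,q_i\}$ and any $p_i^*\ge d_i^*(1-2q_i)/(1-2d_i^*)$ with sum $P$. Then*
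$$R(D,P)=\sum_i\big[h_2(q_i)-h_2(d_i^*)\big].$$

2) *If $(D,P)\in\mathcal B$, take any pairs satisfying (4) with sum $(D,P)$. Then $R(D,P)=0$.*

3) *If $(D,P)\in\mathcal C$, there exist $\alpha>\beta>0$ for which the pairs $(d_i^*,p_i^*)=\Phi_{\alpha,\beta}(q_i)$ have sum $(D,P)$. For any such $\alpha,\beta$, these pairs form the unique optimizer, and*
$$
R(D,P)=\sum_i\Big[2h_2(q_i)+h_2(q_i-p_i^*)-h_3\Big(\frac{d_i^*-p_i^*}{2},q_i\Big)-h_3\Big(\frac{d_i^*+p_i^*}{2},1-q_i\Big)\Big]. \tag{9}
$$

The proof is given in Section III.

### B. Relation to the Original Statement

In [6], a positive water level $\delta$ is written as $1/(e^\beta+1)$. In region $\mathcal C$, a component is allotted $(d',p')$ if $p'>0$ and $(d'',0)$ otherwise, where $(d',p')$ is specified implicitly as a solution $(d,p)$ of

$$
\begin{aligned}
e^{-2\alpha}&=\frac{(d-p)(d+p)}{(2(1-q)-(d-p))\,(2q-(d+p))},\\[2pt]
e^{-2\beta}&=\frac{(q-p)^2(d+p)\,(2(1-q)-(d-p))}{(1-q+p)^2(d-p)\,(2q-(d+p))}.
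\end{aligned} \tag{10}
$$

To see that (7) solves these equations, put $r=q-p$ and introduce the backward crossover probabilities $u=\frac{d+p}{2(1-r)}$ and $v=\frac{d-p}{2r}$. For $r\ne0,1$, equations (10) become

$$
e^{2\alpha}=\frac{(1-u)(1-v)}{uv},\qquad e^{2\beta}=\frac{v(1-v)}{u(1-u)}.
$$

For $u,v\in(0,1)$, the square roots of their product and quotient give (5) with $\gamma=\beta$. They are thus equivalent to $(u,v)=(a,b)$, which is (7). Moreover, $p'>0$ exactly when $q<\theta$, and the proof of Lemma 1 below shows that $d'=d''$ at $q=\theta$. So (6) is the rule of [6] whenever $q>a$. Two differences remain.

*The threshold.* In $T(D)$ and in part 1), [6] prints the numerator $2d_i(1-q_i)$, although its scalar regions use $d_i(1-2q_i)$. The printed numerator is at least as large as ours, so the printed part 1) follows from Theorem 2. However, it makes $\mathcal C$ too large. For $n=1$ and $q_1=1/2$, it places $(D,P)=(1/4,1/3)$ in $\mathcal C$, where (9) would contain the negative probability $(D-P)/2$.

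*Components of zero rate.* The first case of (6) is absent from part 3) in [6], and it cannot be dropped. Take

$$(q_1,q_2)=(1/4,\,1/20),\qquad (D,P)=(1/5,\,1/10).$$

Here $T(D)=11/70>P$, so the point is in $\mathcal C$ under either threshold. The choice $e^{2\alpha}=21$, $e^{2\beta}=12/7$ gives $a=1/8$, $b=1/4$ and $\theta=1/3$. Rule (6) yields $(3/20,1/20)$ and $(1/20,1/20)$, whose sum is $(D,P)$, so these pairs form the unique optimizer. The second pair has $p>0$ but does not solve (10), since both fractions are $0/0$. The omission comes from Table I of [6], whose subdifferential at the corner $(q_i,q_i)$ is too small. Formula (9) is unaffected, because its summand vanishes at that corner.

Thus a component can be discarded while both constraints are active, in contrast with the Gaussian solution in [5].

## III. Proof of Theorem 2

We first put prices $\alpha$ and $\beta$ on the two levels and solve the resulting problem for one component.

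**Lemma 1.** *Let $\alpha>0$, $\beta\ge0$ and $X\sim\mathrm{Bern}(q)$ with $0\le q\le1/2$. Exactly one law of $(X,\hat X)$ minimizes the cost*

$$J=I(X;\hat X)+\alpha d+\beta p,$$

*where $(d,p)$ are the levels of $\hat X$. For this law, $(d,p)=\Phi_{\alpha,\beta}(q)$ and $\mathbb P(\hat X=1)=q-p$. If $a<q\le\theta$, its backward channel has $P_{X|\hat X}(1|0)=a$ and $P_{X|\hat X}(0|1)=b$.*

*Proof.* Write $r=\mathbb P(\hat X=1)$. If $q=0$, then $J=(\alpha+\beta)r$ and the claim is clear. Let $q>0$. For $0\le\gamma\le\beta$ and $0<w\le a_\gamma$, define

$$
W(x|y)=c_x\,e^{-\alpha|x-y|-\gamma(x-y)},\qquad c_0=1-w,\quad c_1=we^{\alpha+\gamma}.
$$

The vector $W(\cdot|0)=(1-w,w)$ has sum $1$. The sum of $W(\cdot|1)$ is $(1-w)e^{\gamma-\alpha}+we^{\alpha+\gamma}$. This is at most $1$, because it increases with $w$ and equals $1$ at $w=a_\gamma$ by (5). Expanding $\log W$ shows that every reconstruction satisfies

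$$
J=H(X)+\mathbb E[\log c_X]
+\mathbb E\left[\log\frac{P_{X|\hat X}(X|\hat X)}{W(X|\hat X)}\right]
+\big[\beta|q-r|-\gamma(q-r)\big]. \tag{11}
$$

The first two terms do not depend on the reconstruction, and the fourth is nonnegative. By Gibbs' inequality, the third is nonnegative, and it vanishes exactly when $P_{X|\hat X}(\cdot|y)=W(\cdot|y)$ for every $y$ of positive probability. At most one law has this property, since $q=(1-r)w+rwe^{\alpha+\gamma}$ then determines $r$. It therefore suffices to exhibit $\gamma$, $w$ and a law for which the last two terms vanish.

If $q\le a$, take $\gamma=\beta$, $w=q$ and $\hat X=0$. Both terms vanish, and the levels are $(q,q)$.

Now let $q>a$. If $q\le\theta$, take $\gamma=\beta$. Otherwise $\theta_\beta<q\le\theta_0$, and by continuity we can take $\gamma\in[0,\beta]$ with $\theta_\gamma=q$. In both cases $0<a_\gamma<q\le\theta_\gamma$. With $w=a_\gamma$, the matrix $W$ is a channel with crossover probabilities $W(1|0)=a_\gamma$ and $W(0|1)=b_\gamma$. Put

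$$
r=\frac{q-a_\gamma}{1-a_\gamma-b_\gamma}>0,\qquad\text{so that}\qquad
q-r=\frac{a_\gamma-(a_\gamma+b_\gamma)q}{1-a_\gamma-b_\gamma}\ge0 .
$$

Passing $\hat X\sim\mathrm{Bern}(r)$ through $W$ produces $X\sim\mathrm{Bern}(q)$ and makes the third term of (11) vanish. The fourth equals $(\beta-\gamma)(q-r)$, which is zero by the choice of $\gamma$.

The levels of this law are $d=(1-r)a_\gamma+rb_\gamma$ and $p=q-r$. For $q\le\theta$, these are (7). For $q\ge\theta$, we have $r=q$, so each kind of error has probability $d/2$. The relation $W(0|0)W(1|1)=e^{2\alpha}W(0|1)W(1|0)$ then gives

$$(2(1-q)-d)(2q-d)=e^{2\alpha}d^2,$$

whose positive root is (8). ∎

Let $F_{\alpha,\beta}$ be the family obtained by applying Lemma 1 to every component. It is the unique minimizer of the total cost $\sum_iJ_i$. Suppose that its levels satisfy

$$
\sum_id_i=D,\qquad \sum_ip_i\le P,\qquad \beta\Big(P-\sum_ip_i\Big)=0. \tag{12}
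$$

Then $F_{\alpha,\beta}$ *is the unique optimal family at $(D,P)$*. Indeed, any other feasible family has a larger total cost and no larger value of $\alpha\sum_id_i+\beta\sum_ip_i$, so it has a larger rate.

When $\beta=0$, we have $a=b=1/(e^\alpha+1)$ and $\theta=1/2$. Lemma 1 then shows that $F_{\alpha,0}$ has

$$
d_i=\min\{a,q_i\},\qquad p_i=\frac{d_i(1-2q_i)}{1-2d_i},\qquad I(X_i;\hat X_i)=h_2(q_i)-h_2(d_i). \tag{13}
$$

We now treat the three regions in turn.

**Region $\mathcal A$.** If $D=0$, then $\hat{\mathbf X}=\mathbf X$ and part 1) is immediate. Otherwise choose $\alpha>0$ with $1/(e^\alpha+1)=\delta$. By (13), the levels of $F_{\alpha,0}$ sum to $(D,T(D))$, so (12) holds and the rate is as claimed. Enlarging the allotments $p_i$ until they sum to $P$ cannot increase the objective in (2). This proves part 1).

**Region $\mathcal B$.** A reconstruction $\hat X_i\sim\mathrm{Bern}(r)$ independent of $X_i$ has distortion $q_i+(1-2q_i)r$. Subject to $|q_i-r|\le p_i$, this is least at $r=[q_i-p_i]^+$. Hence $R(d_i,p_i,q_i)=0$ exactly when (4) holds. Since (4) is preserved when $d_i$ or $p_i$ increases, Theorem 1 gives part 2), together with

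$$R(D,P)=0\iff(D,P)\in\mathcal B.$$

**Region $\mathcal C$.** Here $R(D,P)>0$. In particular $\sum_iq_i>0$, and $D>0$ because $T(0)=0$.

Suppose first that $P=0$. Then $D<\sum_i2q_i(1-q_i)$, as otherwise (4) could be met with all $p_i=0$. The expression (8) is continuous in $\alpha$, with limits $2q(1-q)$ as $\alpha\to0$ and $0$ as $\alpha\to\infty$. So some $\alpha>0$ gives $\sum_id_i''=D$. Choose $\beta\in(0,\alpha)$ so close to $\alpha$ that $\theta$ lies below every nonzero $q_i$. Then $\Phi_{\alpha,\beta}(q_i)=(d_i'',0)$ for all $i$, and these pairs have sum $(D,0)$.

Suppose now that $P>0$. The function $R$ is finite and nonincreasing. It is also convex, because mutual information and both constraint functions are convex in $P_{\hat{\mathbf X}|\mathbf X}$. It therefore has a supporting plane at the interior point $(D,P)$: for some $\alpha,\beta\ge0$,

$$
R(D',P')+\alpha D'+\beta P'\ \ge\ R(D,P)+\alpha D+\beta P=:m\qquad\text{for all }D',P'\ge0. \tag{14}
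$$

Since $R(n,P)=0<R(D,P)$, we must have $\alpha>0$. Applying (14) to the total levels of a family shows that every family has total cost at least $m$. A family that is optimal at $(D,P)$ has total cost

$$m-\alpha\Big(D-\sum_id_i\Big)-\beta\Big(P-\sum_ip_i\Big)\le m.$$

This family thus minimizes the total cost, so it is $F_{\alpha,\beta}$, and it satisfies (12).

If $\beta$ were $0$, then (13) and $R(D,P)>0$ would give $q_i>a$ for some $i$. It would follow that $D<\sum_iq_i$ and $P\ge\sum_ip_i=T(D)$, placing $(D,P)$ in $\mathcal A$. Hence $\beta>0$ and $\sum_ip_i=P$. Also $\beta<\alpha$, since otherwise $a=\theta=0$ and every $p_i$ would be zero. This proves that the required $\alpha,\beta$ exist.

For any such $\alpha,\beta$, condition (12) holds, so $F_{\alpha,\beta}$ is the unique optimal family and its levels $(d_i^*,p_i^*)$ optimize (2). Any optimizer of (2) is realized by an optimal family, so its allotments are at least these levels. As the levels already sum to $(D,P)$, the optimizer is unique.

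It remains to evaluate the rate. Dropping the index, we have $\mathbb P(\hat X=1)=q-p$, so $(X,\hat X)$ takes the values $(0,1),(0,0),(1,0),(1,1)$ with probabilities

$$\frac{d-p}2,\qquad 1-q-\frac{d-p}2,\qquad\frac{d+p}2,\qquad q-\frac{d+p}2 .$$

Consequently $H(X,\hat X)=h_3\big(\frac{d-p}2,q\big)+h_3\big(\frac{d+p}2,1-q\big)-h_2(q)$. Substituting this into $I(X;\hat X)=h_2(q)+h_2(q-p)-H(X,\hat X)$ and summing over the components gives (9). ∎

## IV. Application to Erdős–Rényi Graphs

As noted in [6], the edge indicators of an inhomogeneous Erdős–Rényi graph form a Bernoulli vector source. Suppose that the edge probabilities satisfy $q_{ij}\le1/2$ and that $(D,P)\in\mathcal C$. The pair laws of any optimal reconstruction form an optimal family, so Lemma 1 sorts the edges into three classes:

- An edge with $q_{ij}\le a$ never appears in the reconstructed graph.
- The edges with $a<q_{ij}<\theta$ share one backward channel, and each appears with the reduced probability $(q_{ij}-a)/(1-a-b)$.
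- An edge with $q_{ij}\ge\theta$ appears with its original probability.

## V. Conclusion

We have derived the RDP function of independent Bernoulli variables, under Hamming distortion and the marginal perception measure of [6], from the identity (11) and a supporting plane. The argument makes the allocation explicit in the two multipliers and supplies the zero-rate case missing from the original statement. It relies on writing the perception penalty as a maximum of linear functions of the output law, and it would be interesting to know whether this also yields explicit allocations on larger alphabets.
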